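# Sparsity Profiles and Low-Degree Thresholds for Clustering Multi-Layer Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

The layers of a multi-layer network may differ in both community structure and sparsity. We study how the sparsity profile governs the cost of recovering the layer groups without a warm start. Consider a mixture block model with $N$ nodes, $L$ layers and fixed connectivity patterns. Let $d_l$ be the mean degree of layer $l$, and let $R_D$ be the $D$-th moment norm of the randomly signed sum $\sum_l\pm d_l$, where $D\le N^{1/7}$. An algorithm with running time $(2L)^{O(D)}N^{O(1)}$ recovers all layer groups once $R_D$ exceeds a constant, provided that the groups are balanced in this norm and every layer has $\gg\log(L+N)$ expected edges.

For two equal communities and layers that are assortative or disassortative at random with strength $\lambda$, we find the exact threshold. When $D\gg\log N$, polynomials of degree $D$ begin to estimate the communities at $\lambda^2R_D=1$, for every profile. Their average error for the layer labels drops from trivial to zero at the same point, if $L$ and the expected edge counts diverge. At a fixed total number of edges, heterogeneity can only make this threshold easier to reach. For general known patterns with equal expected degrees and known, vanishing sparsity levels, a minimum-energy formula gives the sharp community detection threshold among polynomials whose second moment is also controlled on structureless networks.

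## 1 Introduction

A multi-layer network records several relations on one set of nodes. Its layers often fall into a few groups with different connectivity patterns, and their edge counts may differ by orders of magnitude. Layers that are too sparse to be analyzed separately must be pooled. The right way to pool them depends on their groups, which are unknown.

Jing et al. (2021) described such data by a mixture multi-layer stochastic block model, and Lyu et al. (2023) found its optimal layer misclustering rate for two groups. Wang et al. (2026) gave each layer its own sparsity level $\rho_l$, which leads to the sparsity heterogeneous mixture multi-layer stochastic block model (SH-MMSBM). They asked how much heterogeneity layer clustering can tolerate. For $N\ge L$ and fixed model constants, they give the sufficient condition $\rho_{\max}/\rho_{\min}\ll\rho_{\min}LN/(\log^4N\log L)$, under rank, balance and eigengap conditions and given a warm start.

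Finding a warm start can be the hard part. Lei et al. (2024) studied two communities and equally sparse layers, each assortative or disassortative. Recovery is possible once $NL\rho\to\infty$. However, polynomials of degree $\log^{1.01}N$ fail to detect the communities when $N\sqrt L\rho\le\frac12(\log N)^{-1.4}$, and the spectral method of Lei and Lin (2023) requires $N\sqrt L\rho\gtrsim\sqrt{\log N}$. Pensky (2025) clusters layers at this scale up to logarithmic factors. Sharp Kesten–Stigum thresholds are available for multi-layer models with known layer parameters (Ma and Nandy, 2023; Gong et al., 2026; Li, 2026).

These results do not say which feature of the profile $(\rho_1,\ldots,\rho_L)$ matters when the groups are unknown. To see the issue, let layer $l$ have mean degree $d_l=N\rho_l$ and strength $\pm\lambda$. With known signs, the Kesten–Stigum quantity is $\lambda^2\sum_ld_l$. Squaring the layers removes the signs, but leads to the smaller quantity $\lambda^2(\sum_ld_l^2)^{1/2}$. We show that these are the two ends of the scale $\lambda^2R_D(\boldsymbol d)$, where

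$$
R_D(\boldsymbol v)=\Big(\mathbb E\Big|\sum_{l=1}^L\varepsilon_lv_l\Big|^D\Big)^{1/D}\tag{1.1}
$$

and the $\varepsilon_l$ are independent uniform signs. The order $D$ measures the amount of computation.

We propose Path-Aggregated Clustering with Sparsity correction (PACS) and obtain three results.

(1) For any fixed connectivity patterns, PACS recovers all layer groups when $R_D(\boldsymbol d)$ exceeds a constant, the groups are balanced, and every layer has $\gg\log(L+N)$ expected edges. It needs no warm start, no rank or eigengap condition, and no bound on $\rho_{\max}/\rho_{\min}$.

(2) For two equal communities with random layer signs and $\log N\ll D\le N^{1/7}$, the threshold for estimation by degree-$D$ polynomials is exactly $\lambda^2R_D(\boldsymbol d)=1$. Compared with Lei et al. (2024), the bounds match including the constant, hold for every profile, and concern estimation itself.

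(3) For known patterns with equal expected degrees, we find the sharp degree-$D$ threshold for community detection over any class of label vectors, in the same range of $D$. Here the sparsity levels are known and tend to zero, and the lower bound also normalizes by the second moment under a null model.

The lower bounds are theorems about polynomials. They are evidence of computational hardness and do not cover all algorithms.

Several ideas come from earlier work. Self-avoiding paths were used for the block model by Massoulié (2014) and Mossel et al. (2018). Hopkins and Steurer (2017) combined them with color coding and used null-normalized lower bounds. Low-degree estimation was formalized by Schramm and Wein (2022), and dual certificates for sharp bounds are due to Sohn and Wein (2025). Our certificate is modeled on information percolation (Abbe and Boix-Adserà, 2020; Polyanskiy and Wu, 2020). Trade-offs between time and signal are known for homogeneous tensor and XOR models (Wein et al., 2019; Kothari and Xu, 2025; Li, 2025; Schmidhuber and Hastings, 2026). Our chains of blocks are close in spirit to the hypergraph counts of Li (2025).

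Section 2 describes the model and the method. Section 3 states the results, Section 4 applies them to particular designs, and Section 5 concludes. The proofs are in the Supplementary Materials.

**Notation.** For a positive probability vector $\pi$ on $[K]$, a $K\times K$ kernel $F$ acts on $L^2(\pi)$ by $(Ff)(a)=\sum_bF(a,b)f(b)\pi_b$. Products, traces, and the norms $\|\cdot\|$ and $\|\cdot\|_F$ of kernels refer to this operator. Matrix-valued kernels are treated in the same way. Every entry of a kernel $F$ is at most $\|F\|/\pi_{\min}$ in absolute value. The all-ones kernel is $J$. Limits are taken as $N\to\infty$, and constants never depend on $N$, $L$, $D$ or the profile.

## 2 Methodology

### 2.1 SH-MMSBM and the Sparsity Profile

The global community labels $z_1,\ldots,z_N$ are independent with law $\pi$ on $[K]$. Group $m\in[M]$ has a symmetric nonnegative kernel $B_m$, scaled so that $\sum_{a,b}\pi_a\pi_bB_m(a,b)=1$. Layer $l$ has label $g_l\in[M]$ and sparsity $\rho_l>0$. Given all labels,

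$$
\mathcal A_{ijl}\sim\operatorname{Bernoulli}\big(\rho_lB_{g_l}(z_i,z_j)\big)
$$

independently for $i<j$ and $l\in[L]$. Each layer is symmetric with zero diagonal. Local communities are unions of global ones, so the groups may have different node partitions. Apart from self-loops and the scaling of $\rho_l$, this contains the model of Wang et al. (2026). The vector $\boldsymbol g$ is deterministic unless stated otherwise.

A *level* is an integer $D\equiv2\pmod 4$ with $2\le D\le N^{1/7}$. The function $R_D$ is a permutation-invariant norm and is nondecreasing in each $|v_l|$. It equals $\|\boldsymbol v\|_2$ at $D=2$ and increases to $\|\boldsymbol v\|_1$ as $D\to\infty$. By hypercontractivity (Bonami, 1970),

$$
R_D\le R_{D'}\le\{(D'-1)/(D-1)\}^{1/2}R_D\qquad(D'\ge D),\tag{2.1}
$$

so the congruence is only a convenience. Hitczenko (1993) showed that, with universal constants and $d_{(1)}\ge d_{(2)}\ge\cdots$,

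$$
R_D(\boldsymbol d)\asymp\sum_{l\le D}d_{(l)}+\sqrt D\Big(\sum_{l>D}d_{(l)}^2\Big)^{1/2}.\tag{2.2}
$$

### 2.2 Path-Aggregated Clustering

Fix a level $D$ and a slack $\delta\in(0,1/2)$. Split the nodes into sets $H_0$, $H$ and $U$, with $|H_0|=|H|=\lfloor\delta N/12\rfloor$ and $1,2\in H$. Let $\hat\rho_l$ be the edge density of layer $l$ inside $H_0$, and let $\hat d_l=N\hat\rho_l$.

Let $w=(w_1,\ldots,w_L)$ be a finitely supported random vector of symmetric $q\times q$ matrices. PACS uses $q=1$, and matrix weights are needed only for Theorem 3.3. For node pairs $e,e_1,\ldots,e_D$, define

$$
Y_e(w)=N\sum_lw_l(\mathcal A_{el}-\hat\rho_l),\qquad
\Phi(e_1,\ldots,e_D)=\mathbb E_w\operatorname{tr}\{Y_{e_1}(w)\cdots Y_{e_D}(w)\}.
$$

Put $n=\lceil8\log N/(\delta D)\rceil$. For distinct $i,j\in H$, consider the self-avoiding paths from $i$ to $j$ in the complete graph whose inner nodes lie in $U$.

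- Divide a path of length $nD$ into $n$ consecutive *blocks* of $D$ edges, and multiply their values of $\Phi$. Let $X_{ij}$ be the average of this product over all such paths.
- Define $X'_{ij}$ in the same way from paths of length $(n+1)D$. The first $D/2$ and last $D/2$ edges together form one *split block*, with $n$ consecutive blocks between them.

Both matrices have zero diagonal. Rescale each to Frobenius norm $|H|$, unless it is zero. Then clip its entries to $[-\tau,\tau]$, where $\tau^4=N^2\hat\rho_{\min}/\log(L+N)$. Call the results $\tilde X$ and $\tilde X'$. The sparsity-corrected embedding of layer $l$ is

$$
E_l=\frac{\tilde X'\,\mathcal A_{H,H,l}\,\tilde X}{|H|^3\hat\rho_l}.\tag{2.3}
$$

We use two kinds of weights. The *sign weights* are $w_l=\varepsilon_l$. They retain the terms in which each layer occurs an even number of times in each block, so unknown layer signs cancel. The *contrast weights* of a set $\mathcal L$ of layers vanish outside $\mathcal L$ and equal

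$$
w_l=\varepsilon_l-\bar\varepsilon,\qquad\bar\varepsilon=\sum_{k\in\mathcal L}\hat d_k\varepsilon_k\Big/\sum_{k\in\mathcal L}\hat d_k
$$

on $\mathcal L$. They remove the structure common to the layers in $\mathcal L$.

> **Algorithm 1 (PACS).** Input: $\mathcal A$, $M$, $D$ and $\delta$.
>
> 1. Compute $\hat\rho_l$ and the embedding (2.3) with the sign weights.
> 2. Start with the single part $[L]$. Whenever a part is created, compute (2.3) with its contrast weights and append the result to the embedding from Step 1. Form the Euclidean minimum spanning tree of the layers in the part.
> 3. Delete the longest edge among the current trees, which splits one part in two. Repeat until there are $M$ parts.

Both kinds of weights are linear in $\varepsilon$. Hence $\Phi$ can be evaluated on a $D$-wise independent family of $O((2L)^{D/2})$ sign vectors (Alon et al., 1986).

The averages over paths of length $\ell$ are computed by color coding (Alon et al., 1995). Color $U$ uniformly with $\ell-1$ colors, and sum over the paths whose inner colors are distinct by dynamic programming on color sets. Divide by the probability of distinct colors, which is at least $e^{-\ell}$, and average over $\lceil e^\ell\rceil$ independent colorings. Since $\ell=O(D+\log N)$, PACS uses $(2L)^{O(D)}N^{O(1)}$ arithmetic operations for fixed $M$ and $\delta$.

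## 3 Theoretical Results

### 3.1 Assumptions and Propositions

**Assumption 1.** The quantities $K$, $M$, $\pi$ and $B_1,\ldots,B_M$ are fixed. The kernels $B_m$ are distinct, and every group is nonempty.

**Assumption 2.** Let $\boldsymbol d^{(m)}$ be the restriction of $\boldsymbol d$ to group $m$.

1. $N^2\rho_{\min}\gg\log(L+N)$.
2. $\min_mR_D(\boldsymbol d^{(m)})\ge c_0R_D(\boldsymbol d)$ for a constant $c_0>0$.

Condition (1) concerns the total number of edges in a layer, so almost all nodes of a layer may be isolated. At $D=2$, condition (2) is the balance condition $\gamma_{\min}\asymp\gamma_{\max}$ of Wang et al. (2026).

In the two propositions below, $\hat\rho_l$ is treated as deterministic. This amounts to conditioning on the data inside $H_0$. Let $V_l(a,b)=B_{g_l}(a,b)\{1-\rho_lB_{g_l}(a,b)\}$, and let $w'$ be an independent copy of $w$. Define the signal and noise operators and their sizes by

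$$
S(w)=\sum_l(d_lB_{g_l}-\hat d_lJ)\otimes w_l,\qquad V(w,w')=\sum_ld_lV_l\otimes w_l\otimes w'_l,
$$

$$
\alpha=(\mathbb E\|S\|^D)^{1/D},\qquad\beta=(\mathbb E\|V\|^D)^{1/D}.
$$

Let $Q$ be the partial trace of $\mathbb ES^D$ over $\mathbb R^q$. It is positive semidefinite, and $\|Q\|\ge\operatorname{tr}(Q)/K\ge\alpha^D/K$. When $\alpha>0$, put

$$
G=\frac{Q^n}{\|Q\|^n},\quad\hat G=\frac X{\|Q\|^n},\qquad
G'=\frac{\mathbb E[S^{D/2}GS^{D/2}]}{\|Q\|},\quad\hat G'=\frac{X'}{\|Q\|^{n+1}}.
$$

The primed quantities are used only for $q=1$. Both $G$ and $G'$ are positive semidefinite with norm at most one.

**Proposition 3.1.** *There is a constant $C_1=C_1(\pi,q)\ge1$ with the following property. Suppose that $\alpha>0$ and*

$$
\alpha^2\ge(1+\delta/2)\,C_1^{1/D}\beta.\tag{3.1}
$$

*Then, for large $N$ and distinct $i,j,i',j'\in H$,*

$$
\mathbb E[\hat G_{ij}\mid z_H]=G(z_i,z_j),\qquad
\mathbb E[\hat G_{ij}^2\mid z_H]\lesssim1,\qquad
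|\operatorname{Cov}(\hat G_{ij},\hat G_{i'j'}\mid z_H)|\lesssim\frac{(D+\log N)^3}N.
$$

*The same holds for $(\hat G',G')$ and for the color-coded versions.*

Thus $\alpha^2/\beta$ plays the role of the Kesten–Stigum quantity. The next proposition transfers this information to the layers.

**Proposition 3.2.** *Suppose that Assumptions 1 and 2(1) hold, $q=1$, and $\max_l|\hat\rho_l/\rho_l-1|=o(1)$. There are random centers $\bar E_1,\ldots,\bar E_M$ such that*

$$
\max_l\|E_l-\bar E_{g_l}\|_F=o_P(1).
$$

*If also $\alpha>0$, (3.1) holds and $\|G'(B_m-B_{m'})G\|_F\gtrsim1$, then $\|\bar E_m-\bar E_{m'}\|_F^{-1}=O_P(1)$.*

### 3.2 Main Theorems

**Theorem 3.1 (Exact layer clustering).** *Suppose that Assumptions 1 and 2 hold at level $D$. There is a constant $C_*$, depending only on $\pi$, the $B_m$ and $c_0$, such that if*

$$
R_D(\boldsymbol d)\ge C_*,
$$

*then PACS recovers the layer partition exactly with probability $1-o(1)$.*

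At $D=2$, the theorem gives a polynomial-time method under $N\|\boldsymbol\rho\|_2\ge C_*$, with no logarithmic factor. By (2.2), at level $D$ the $D$ densest layers count in full, and the contribution of the others gains a factor $\sqrt D$.

For the sharp result, consider the *two-community model*. The node labels $x_i$ are independent uniform signs, and the edge probabilities are $\rho_l(1+\lambda_{g_l}x_ix_j)$. The *sign model* is the case $\lambda_{g_l}=\lambda s_l$, where $\lambda\in(0,1]$ is fixed and the layer labels $s_l$ are independent uniform signs. For a target $\psi$, let

$$
\operatorname{MMSE}_D(\psi)=\inf_{\deg f\le D}\mathbb E\{f(\mathcal A)-\psi\}^2.
$$

The coefficients of $f$ may depend on $\lambda$ and $\boldsymbol\rho$. For the targets below, the trivial error is one.

**Theorem 3.2 (Sharp threshold).** *Fix $\lambda\in(0,1]$ and $\delta\in(0,1/2)$. Let $D$ be a level and let $N$ be large.*

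*(a) In the sign model, suppose that $\lambda^2R_D(\boldsymbol d)\le1-\delta$. Then, for all $l\ne l'$,*

$$
\operatorname{MMSE}_D(x_1x_2)\ge1-\frac{CD^2}N,\qquad
\min\{\operatorname{MMSE}_D(s_l),\operatorname{MMSE}_D(s_ls_{l'})\}\ge1-Cd_l.
$$

*In particular, $L^{-1}\sum_l\operatorname{MMSE}_D(s_l)\ge1-CL^{-1/2}$.*

*(b) In the sign model, suppose that $\lambda^2R_D(\boldsymbol d)\ge1+\delta$ and $D\gg\log N$. Then, for a constant $c>0$ and all $l$,*

$$
\operatorname{MMSE}_D(x_1x_2)\le1-c,\qquad
\operatorname{MMSE}_D(s_l)\le C\Big(\frac{D^3}N+\frac1{N^2\rho_l}\Big).
$$

*(c) In the two-community model with arbitrary $\boldsymbol g$, suppose that Assumptions 1 and 2(1) hold and $\min_m|\lambda_m|\ge\lambda$. If $\lambda^2R_D(\boldsymbol d)\ge1+\delta$ and $D$ exceeds a constant $D_0(\delta)$, then PACS recovers the layer partition exactly with probability $1-o(1)$.*

Parts (a) and (b) put no restriction on the shape of the profile. If $L\to\infty$ and $N^2\rho_{\min}\to\infty$, the average error for the layer labels jumps from one to zero at $\lambda^2R_D(\boldsymbol d)=1$. Part (c) reaches the same constant without balance and without knowing the $\rho_l$ or the $\lambda_m$.

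We next allow general patterns. Suppose that all communities have the same expected degree within each layer, so that $\sum_bB_m(a,b)\pi_b=1$ for all $a$ and $m$. Let $\Lambda_m$ be the matrix of $B_m$ in an orthonormal basis of the mean-zero functions in $L^2(\pi)$. For a nonempty class $\mathcal G\subseteq[M]^L$, define

$$
T(\boldsymbol g,\boldsymbol g')=\sum_ld_l\,\Lambda_{g_l}\otimes\Lambda_{g'_l},\qquad
\kappa_D(\mathcal G)=\min_\mu\big\{\mathbb E\operatorname{tr}T(\boldsymbol g,\boldsymbol g')^D\big\}^{1/D}.\tag{3.2}
$$

The minimum is over probability measures on $\mathcal G$, and $\boldsymbol g,\boldsymbol g'$ are independent with law $\mu$. Let $\mathbb E_0$ refer to the null model with edge probabilities $\rho_l$. With $\psi=\mathbb I(z_1=z_2)/\pi_{z_1}-1$, put

$$
\operatorname{Corr}_D(\mathcal G)=\sup_{\deg f\le D}\ \min_{\boldsymbol g\in\mathcal G}\frac{\mathbb E_{\boldsymbol g}[f\psi]}{(\mathbb E_{\boldsymbol g}f^2+\mathbb E_0f^2)^{1/2}}.
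$$

Here $f$ may depend on $\mathcal G$ and on all parameters except $\boldsymbol g$.

**Theorem 3.3 (Threshold for general patterns).** *Fix $K\ge2$, $\pi$, kernels $B_1,\ldots,B_M$ with equal expected degrees, and $\delta\in(0,1/2)$. Suppose that $\rho_{\max}\to0$, and let $D\gg\log N$ be a level.*

*(a) If $\kappa_D(\mathcal G)\le1-\delta$, then $\operatorname{Corr}_D(\mathcal G)\lesssim N^{-1/2}$.*

*(b) If $\kappa_D(\mathcal G)\ge1+\delta$, then $\operatorname{Corr}_D(\mathcal G)\gtrsim1$.*

For known labels, $\kappa_D(\{\boldsymbol g\})\sim\|T(\boldsymbol g,\boldsymbol g)\|$ is the usual Kesten–Stigum quantity. Formula (3.2) gives the price of not knowing the labels. The theorem concerns communities only, and we do not claim that the minimizing $\mu$ is easy to compute for every class.

## 4 Applications

In the sign model, the total mean degree required at level $D$ is

$$
d^*_D=\lambda^{-2}\,\|\boldsymbol\rho\|_1/R_D(\boldsymbol\rho).
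$$

A permutation-invariant norm is Schur-convex. Moving expected edges from a sparser layer to a denser one therefore never increases $d_D^*$. In this sense, equal sparsity is the hardest profile.

**Equal sparsity.** Comparing with Gaussian moments for the upper bound, and counting pairings with distinct layers for the lower bound, gives

$$
(D-1)!!\,(L-D/2)^{D/2}\le R_D(\boldsymbol 1)^D\le(D-1)!!\,L^{D/2}\qquad(D\le L).
$$

For levels with $\log N\ll D\ll L$, the threshold is thus asymptotically

$$
\lambda^2N\rho\sqrt{LD/e}=1.
$$

Taking $D$ to be a large constant in Theorem 3.2(c) gives another consequence. If $L\to\infty$ and Assumption 2(1) holds, then $N\sqrt L\rho\ge c$ suffices for exact layer clustering in polynomial time, for every fixed $c>0$.

**Power-law sparsity.** Let $\rho_l\propto l^{-\nu}$ and $D\le L/2$. Formula (2.2) gives the following orders.

| Exponent | $0\le\nu<1/2$ | $1/2<\nu<1$ | $\nu=1$ | $\nu>1$ |
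|---|---|---|---|---|
| Order of $d_D^*$ | $(L/D)^{1/2}$ | $(L/D)^{1-\nu}$ | $\log L/\log D$ | $1$ |

Moreover, $R_D(\boldsymbol\rho)\ge2^{-k/D}\sum_{l\le k}\rho_l$ for every $k\le L$. For $\nu>1$ it follows that $d_D^*\to\lambda^{-2}$ as $D\to\infty$, uniformly in $L$. Under Assumption 2(1), polynomial time then comes within any fixed factor above one of the Kesten–Stigum bound for known signs.

**Groups with different communities.** Let the groups be planted partitions of strength $\lambda$, with independent memberships and the same number of equal communities. Then $\Lambda_m=\lambda\Pi_m$ for mutually orthogonal projections $\Pi_m$. Take $d_l=d$, and let $\mathcal G$ consist of the label vectors with groups of size $L/M$.

The objective in (3.2), raised to the power $D$, is convex in $\mu$ by (A.6) and invariant under permutations of the layers. So the uniform law is a minimizer. As $D\to\infty$, we obtain $\kappa_D\sim\lambda^2d\,(\mathbb EO^D)^{1/D}$, where $O=\#\{l:g_l=g_l'=1\}$ is hypergeometric. Hence $\kappa_D\sim\lambda^2dL/M^2$ for $D\ll L$, and $\kappa_D\sim\lambda^2dL/M$ for $D\gg L$. The threshold depends on the degree even though every layer is assortative.

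## 5 Conclusion

The norm $R_D$ describes how sparsity and computation interact in layer clustering. Under Assumptions 1 and 2 it gives a sufficient condition for all connectivity patterns. In the sign model it gives the exact degree-$D$ threshold for $\log N\ll D\le N^{1/7}$.

Three questions remain. At bounded $D$, the path statistics have degree of order $\log N$, so the bounds do not identify the best constant for a given polynomial running time. We have not removed the null normalization from Theorem 3.3. The sharp constant for complete layer clustering under general patterns is also open.

## Supplementary Materials

### A.1 Proof of Proposition 3.1

Let $\ell$ be the path length, and let $X_\gamma$ be the product of the block values along a path $\gamma$. Write each block value with its own independent copy of $w$. Given the node labels, different node pairs are independent, and $\mathbb E[Y_{uv}(w)\mid z,w]=S(w)(z_u,z_v)$. Averaging over the inner labels composes these kernels. This gives the stated means.

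**Step 1: a pair of paths.** Let $\gamma$ and $\gamma'$ have the same endpoints or disjoint endpoints. Their intersection is a disjoint union of paths, possibly single nodes. Let $k$ be its number of edges, and let $p$ be its number of components contained in $U$. At most two other components exist.

An edge $uv$ used by both paths contributes $N\tilde V(w,w')(z_u,z_v)$, where

$$
\tilde V(w,w')(a,b)=V(w,w')(a,b)+N^{-1}S(w)(a,b)\otimes S(w')(a,b).
$$

By independence of $w$ and $w'$, we have $\tilde\beta:=(\mathbb E\|\tilde V\|^D)^{1/D}\le\beta+C\alpha^2/N$. We claim that

$$
\big|\mathbb E[X_\gamma X_{\gamma'}\mid z_H]\big|\le C_1^{1+p+k/D}\,\|Q\|^{2\ell/D}\,(N\tilde\beta/\alpha^2)^k.\tag{A.1}
$$

Call a block *free* if it is not split and none of its nodes is an inner node of the other path. Call the remaining blocks *bound*. A component with $k'$ edges meets at most $k'/D+2$ consecutive blocks of each path. So there are $O(1+p+k/D)$ bound blocks.

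Mark the endpoints of the paths, the ends of the intersection components, and the ends of the bound blocks, including both halves of a split block. The marks cut $\gamma\cup\gamma'$ into $O(1+p+k/D)$ segments that share no edges and no unmarked nodes.

Condition on the labels of the marked nodes and on the weights of the bound blocks. Expand the traces of the bound blocks by fixing their matrix indices at the marks. This produces $q^{O(1+p+k/D)}$ terms, and the expectation of each term factorizes over segments:

- A run of $s$ free blocks gives an entry of $Q^s$.
- A run of $s$ unshared edges in a bound block gives an entry of $S(w)^s$.
- A run of $s$ shared edges gives an entry of $\{N\tilde V(w,w')\}^s$. The directions of traversal do not matter, since the weights are symmetric matrices.

Bound each entry by $\pi_{\min}^{-1}$ times the corresponding power of the operator norm.

It remains to average over the weights of the bound blocks. Finner's (1992) inequality states that $\mathbb E\prod_jf_j^{t_j}\le\prod_j(\mathbb Ef_j)^{t_j}$ for nonnegative functions of independent variables, provided that the exponents of the functions involving any one variable sum to at most one. Apply it to the functions $\|S\|^D$ and $\|\tilde V\|^D$, giving each edge exponent $1/D$. Each block has $D$ edges, so the condition holds.

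If there are $b$ bound blocks in total, they contribute at most $\alpha^{bD-2k}(N\tilde\beta)^k$. Since $\alpha^D\le K\|Q\|$, this proves (A.1).

**Step 2: averaging over pairs.** Draw $\gamma$ and $\gamma'$ independently and uniformly. Put $N_1=(1-\delta/4)N$, which is at most $|U|-\ell$ for large $N$. If $\gamma\ne\gamma'$, the paths share exactly $k+p$ inner nodes.

Each component in $U$ is specified by its length, its two positions and a direction. There are then at most $k+1$ choices for the lengths of the common prefix and suffix. So the probability of the values $(k,p)$ is at most $(k+1)(2\ell^3)^pN_1^{-k-p}$. The probability that $\gamma=\gamma'$ is at most $N_1^{1-\ell}$.

By (3.1),

$$
\vartheta:=\frac{C_1^{1/D}N\tilde\beta}{N_1\alpha^2}\le\frac{1+o(1)}{(1+\delta/2)(1-\delta/4)}\le e^{-\delta/8}.
$$

Since $\ell\ge8\delta^{-1}\log N$ and $\ell^3=o(N)$, (A.1) yields

$$
\mathbb E[\hat G_{ij}^2\mid z_H]\le C_1\sum_{k,p\ge0}(k+1)\vartheta^k\Big(\frac{2C_1\ell^3}{N_1}\Big)^p+C_1N\vartheta^\ell\lesssim1.
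$$

For disjoint endpoints, disjoint paths are conditionally independent. Intersecting paths have $p\ge1$ and occur with probability $O(\ell^2/N)$. The same sum restricted to $p\ge1$ therefore bounds the covariance by $O(\ell^3/N)$. The argument covers $\hat G'$ as well.

Color coding multiplies $X_\gamma$ by a nonnegative factor that is independent of the data, with mean one and second moment at most two. These factors are independent for paths with disjoint interiors. Hence the means are unchanged, and the bounds at most double. ∎

### A.2 Proof of Proposition 3.2

Let $P_m=(B_m(z_i,z_j))_{i,j\in H}$ and $\bar E_m=|H|^{-3}\tilde X'P_m\tilde X$. Condition on $z$, $\tilde X$ and $\tilde X'$. The edges inside $H$ remain independent with their original probabilities.

Both clipped matrices have Frobenius norm at most $|H|$. So the missing diagonal and the error in $\hat\rho_l$ move the conditional mean of $E_l$ away from $\bar E_{g_l}$ by $o(1)$, uniformly in $l$.

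The centered part of $E_l$ is a sum of independent matrices, one for each pair in $H$. Each has Frobenius norm at most $b_l\lesssim\tau^2/(N^2\rho_l)$, and their total variance is $v_l\lesssim1/(N^2\rho_l)$. Bernstein's inequality in Hilbert space (Pinelis, 1994) bounds the probability of a deviation $t$ by $2\exp\{-t^2/(2v_l+2b_lt)\}$. For fixed $t>0$, this is at most $2\exp\{-c\tau^2\log(L+N)\}$. Since $\tau\to\infty$, a union bound proves the first claim.

For the second claim, Proposition 3.1 and Chebyshev's inequality show that the average of $\hat G_{ij}$ over $\{z_i=a,z_j=b\}$ is $G(a,b)+o_P(1)$. Pairs of entries that share a node form a fraction $O(1/N)$ and are handled by Cauchy–Schwarz. The same holds for $\hat G'$.

Put $\zeta=\|\hat G\|_F/|H|$ and $\zeta'=\|\hat G'\|_F/|H|$. Both are $O_P(1)$. Their inverses are also $O_P(1)$, because the hypothesis forces $\|G\|,\|G'\|\gtrsim1$. Clipping changes the entries by at most $|H|^2/\tau$ in total. So the community averages of $\tilde X$ and $\tilde X'$ are $G/\zeta+o_P(1)$ and $G'/\zeta'+o_P(1)$.

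The rows and columns of $P_m$ lie in the span of the community indicators. Projecting $\bar E_m-\bar E_{m'}$ onto this span on both sides gives

$$
\|\bar E_m-\bar E_{m'}\|_F\ge(\zeta\zeta')^{-1}\|G'(B_m-B_{m'})G\|_F-o_P(1).\qquad∎
$$

### A.3 Proof of Theorem 3.1

The law of large numbers in $H_0$, Chernoff's bound and Assumption 2(1) give $\max_l|\hat\rho_l/\rho_l-1|=o(1)$ with probability $1-o(1)$. Condition on such data in $H_0$. Write $R=R_D(\boldsymbol d)$. Fix a union $\mathcal L$ of at least two groups, and use its contrast weights. All sums in Steps 1 and 2 are over the layers or groups in $\mathcal L$.

**Step 1: signal and noise.** Let $\bar B=\sum_ld_lB_{g_l}/\sum_ld_l$ and $\Delta_m=B_m-\bar B$. Since $\sum_lw_l\hat d_l=0$,

$$
S=\sum_m\sigma_m\Delta_m+\sigma_0\bar B,\qquad
\sigma_m=\sum_{l:g_l=m}\varepsilon_ld_l,\qquad
\sigma_0=\sum_l\varepsilon_l\Big(d_l-\hat d_l\frac{\sum_kd_k}{\sum_k\hat d_k}\Big).\tag{A.2}
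$$

The coefficients of $\sigma_0$ are uniformly $o(d_l)$, so its $D$-th moment norm is $o(R)$. The other $\sigma_m$ are independent and centered, and $\max_m\|\Delta_m\|\gtrsim1$. Jensen's inequality and Assumption 2(2) give

$$
\alpha\ge\max_mR_D(\boldsymbol d^{(m)})\|\Delta_m\|-o(R)\gtrsim R.
$$

Each entry of $V$ has the form $\sum_lv_l(\varepsilon_l-\bar\varepsilon)(\varepsilon'_l-\bar\varepsilon')$ with $0\le v_l\lesssim d_l$. Its absolute value is at most

$$
\Big|\sum_lv_l\varepsilon_l\varepsilon_l'\Big|+\Big|\sum_lv_l\varepsilon_l\Big|+\Big|\sum_lv_l\varepsilon'_l\Big|+|\bar\varepsilon|\sum_lv_l.
$$

Each term has $D$-th moment norm $O(R)$. Hence $\beta\lesssim R$, and (3.1) holds if $C_*$ is large.

**Step 2: two groups are separated.** Let $v$ be a unit top eigenvector of $Q$. Put $h=D/2$ and $t_m^2=\mathbb E\langle v,S^h\Delta_mv\rangle^2$. Since $h$ is odd, $S^D\preceq\|S\|^{h-1}S^{h+1}$. Expand one factor $S$ by (A.2) and apply Hölder's inequality:

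$$
\frac{\alpha^D}K\le\mathbb E\langle v,S^Dv\rangle\le\mathbb E\big[\|S\|^{h-1}\langle v,S^hSv\rangle\big]\le\alpha^{h-1}R\sum_mt_m+o(R)\,\alpha^{D-1}.
$$

Because $R\lesssim\alpha$, some $m$ has $t_m^2\gtrsim\alpha^D\ge\|Q\|$. The operator $G$ dominates the projection onto $v$. Using this twice,

$$
\operatorname{tr}(G'\Delta_mG\Delta_m)\ge\langle\Delta_mv,G'\Delta_mv\rangle\ge t_m^2/\|Q\|\gtrsim1.
$$

Thus $\|G'\Delta_mG\|_F\gtrsim1$. Now $\Delta_m$ is a convex combination of the differences $B_m-B_{m'}$. So some group $m'$ in $\mathcal L$ satisfies $\|G'(B_m-B_{m'})G\|_F\gtrsim1$.

**Step 3: the splits.** Apply Proposition 3.2 to each of the fewer than $2^M$ unions of groups. Let $r$ be the largest distance from a layer's combined embedding to its center. Let $\Delta$ be the smallest diameter of the centers in a union of at least two groups. Then $r=o_P(1)$ and $1/\Delta=O_P(1)$, so $\Delta/M>4r$ with probability $1-o(1)$.

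On this event, the tree of a single group has no edge longer than $2r$. For a union of several groups, the centers can be divided into two sets at distance at least $\Delta/M$. Its tree therefore has an edge longer than $2r$.

Deleting such an edge from a minimum spanning tree leaves two sets at distance more than $2r$, so no group is divided. By induction every part is a union of groups. After $M-1$ splits, the parts are the groups. ∎

### A.4 Proof of Theorem 3.2(a)

Index the observations by $e=(ij,l)$. Put $\chi_e=x_ix_js_l$ and $p_e=\rho_l(1+\lambda\chi_e)$. Let $\psi$ be one of $x_1x_2$, $s_{l_0}$ and $s_{l_0}s_{l_1}$. We construct $u$ with $\mathbb E[uf]=\mathbb E[\psi f]$ for every $f$ of degree at most $D$. Cauchy–Schwarz then gives $\operatorname{MMSE}_D(\psi)\ge1-\mathbb Eu^2$.

**Step 1: the certificate.** Since $d_l\le R_D(\boldsymbol d)\le\lambda^{-2}$, we have $\rho_l=O(1/N)$. Define

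$$
\xi_e=c_l\chi_e(\mathcal A_e-p_e),\qquad c_l=\frac\lambda{1-\rho_l(1+\lambda^2)},\qquad\theta_l=c_l^2d_l.
$$

For large $N$, $R_D(\boldsymbol\theta)\le\kappa:=1-\delta/2$. Given $(x,s)$, the $\xi_e$ are independent and centered, with variance at most $\theta_l(1+\lambda\chi_e)/N$. For any function $\varphi$ on $\{0,1\}$,

$$
\mathbb E[(1-\xi_e)\varphi(\mathcal A_e)\mid x,s]=\varphi(0)+\{\varphi(1)-\varphi(0)\}\{p_e-c_l\chi_ep_e(1-p_e)\}.\tag{A.3}
$$

The choice of $c_l$ makes the right side the same for $\chi_e=1$ and $\chi_e=-1$.

Call a set $W$ of indices a *witness* if $\prod_{e\in W}\chi_e=\psi$ identically. Let $F(T)$ indicate that $T$ contains a witness. Write $\xi^T=\prod_{e\in T}\xi_e$, and set

$$
\hat F(T)=\sum_{T'\subseteq T}(-1)^{|T\setminus T'|}F(T'),\qquad u=\psi\sum_{|T|\le D}\hat F(T)\xi^T.
$$

Let $f$ depend only on a set $I$ of at most $D$ observations. Terms with $T\not\subseteq I$ contribute nothing to $\mathbb E[uf]$. Also,

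$$
1-\sum_{T\subseteq I}\hat F(T)\xi^T=\sum_{T\subseteq I}\{1-F(T)\}\,\xi^T(1-\xi)^{I\setminus T}.
$$

By (A.3), $\mathbb E[f\xi^T(1-\xi)^{I\setminus T}\mid x,s]$ is a function of $(\chi_e)_{e\in T}$ alone. When $F(T)=0$, every such function is orthogonal to $\psi$. Hence $\mathbb E[uf]=\mathbb E[\psi f]$, and linearity extends this to all polynomials of degree at most $D$.

The products $\xi^T$ are conditionally orthogonal, so

$$
\mathbb Eu^2\le\sum_{1\le|T|\le D}\hat F(T)^2\prod_{e\in T}\frac{\theta_{l_e}}N\cdot\mathbb E\prod_{e\in T}(1+\lambda\chi_e).\tag{A.4}
$$

**Step 2: the contributing sets.** View $T$ as a multigraph with $k$ edges, colored by layers. If $\hat F(T)\ne0$, every edge lies in a witness contained in $T$, since otherwise the terms of $\hat F(T)$ cancel in pairs.

Call nodes 1 and 2 *roots* when $\psi=x_1x_2$. The other targets have no roots. A witness has even degree at every other node, so all non-root nodes of $T$ have degree at least two. Call the roots and the nodes of degree at least three *branch nodes*. Then $T$ decomposes into $r$ *strands*. A strand is a path between branch nodes, possibly closed, with no branch node inside, or a cycle component without branch nodes.

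Every witness in $T$ is a union of strands. So, on subsets of $T$, $F$ is a Boolean function of the $r$ indicators that whole strands are present. Its top multilinear coefficient is $\hat F(T)$, which gives $|\hat F(T)|\le2^r$.

Every subset with $\prod_e\chi_e\equiv1$ is also a union of strands. The last expectation in (A.4) is therefore at most $2^r$.

**Step 3: the sum over colorings.** Fix the multigraph and treat its edges as distinguishable. Call a coloring *admissible* if every edge lies in a witness. We claim that there are $t\ge1$ and $y<1$, depending only on $\delta$, such that

$$
\sum_{\text{admissible}}\ \prod_e\theta_{l_e}\le C\,\omega\,2^{tr}y^k,\tag{A.5}
$$

where $\omega=1$ for $\psi=x_1x_2$ and $\omega=\theta_{l_0}$ for the other targets.

The witnesses form an affine space over $\mathbb F_2$. For an admissible coloring, each edge thus lies in at least half of them. By averaging, there are witnesses $W_1,\ldots,W_t$ whose union misses $j\le2^{-t}k$ edges. There are at most $2^{tr}$ choices for these edge sets. Fix one choice.

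First color the covered edges. Let $\psi_s$ be the factor of $\psi$ that involves $s$, and let $s^{(1)},\ldots,s^{(t)}$ be independent uniform sign vectors. The parity condition on the colors of $W_i$ has indicator $\mathbb E[\psi_s(s^{(i)})\prod_{e\in W_i}s^{(i)}_{l_e}]$. The total weight of the colorings that satisfy all $t$ conditions is therefore

$$
\mathbb E\Big[\prod_i\psi_s(s^{(i)})\prod_{e\text{ covered}}\sum_l\theta_l\sigma_l^{(e)}\Big],\qquad\sigma_l^{(e)}=\prod_{i:e\in W_i}s_l^{(i)}.
$$

Each $\sigma^{(e)}$ is a uniform sign vector. By Hölder's inequality the weight is at most $\kappa^{k-j}$. If $\psi$ involves $s_{l_0}$, some edge of $W_1$ has color $l_0$. Fixing that edge first gives the bound $k\theta_{l_0}\kappa^{k-j-1}$ instead.

Next color the missed edges. Every color that occurs in $\psi$ appears in $W_1$, and any other color in use appears at least twice. So the color of a missed edge is either *old*, meaning that it occurs on a covered edge, or occurs on at least two missed edges.

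There are at most $D$ old colors. Their total weight is at most $2\kappa$, because at most $D$ independent signs are all positive with probability at least $2^{-D}$.

For the new colors, let $\eta_l$ be independent and equal to $2$ or $-1$ with probabilities $1/3$ and $2/3$. These variables are centered, and all their higher moments are at least one. The total weight of the colorings of $i\le D$ edges in which no color occurs exactly once is thus at most

$$
\mathbb E\Big(\sum_l\theta_l\eta_l\Big)^i\le\Big\{\mathbb E\Big|\sum_l\theta_l(\eta_l-\eta_l')\Big|^D\Big\}^{i/D}\le(3\kappa)^i.
$$

Here $\eta'$ is an independent copy, so $\eta_l-\eta'_l$ is symmetric and bounded by three.

The missed edges therefore contribute at most $\sum_i\binom ji(2\kappa)^{j-i}(3\kappa)^i=(5\kappa)^j$. Choose $t$ and $y$ with $\kappa\,5^{2^{-t}}<y<1$. This proves (A.5).

**Step 4: the sum over multigraphs.** With $A=2^{t+3}$, the previous steps give

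$$
\mathbb Eu^2\le C\omega\sum_{\text{multigraphs}}A^r(y/N)^k.
$$

There are at most $N^j$ cycles of length $j$. So the cycle components contribute a factor of at most $\exp\{A/(1-y)\}$.

Suppose there are $b$ other strands and $v$ non-root branch nodes. Choose these nodes in at most $N^v$ ways, and the ends of the strands in at most $(D+2)^{2b}$ ways. Summing over the length and inner nodes of one strand gives at most $A/\{N(1-y)\}$. The total for given $(b,v)$ is at most $N^{v-b}(CD^2)^b$.

Without roots, counting degrees gives $3v\le2b$. Since $D\le N^{1/7}$, the sum is at most

$$
\sum_{b\ge0}(b+1)(CD^2N^{-1/3})^b=O(1).
$$

Hence $\mathbb Eu^2\lesssim d_{l_0}$ for the layer targets. With roots, $b\ge1$ and $3v+2\le2b$. This gains a factor $N^{-2/3}$ and removes the term $b=0$, so $\mathbb Eu^2\lesssim D^2/N$.

Finally, $L^{-1}\sum_ld_l\le L^{-1/2}R_2(\boldsymbol d)\le\lambda^{-2}L^{-1/2}$, which gives the bound on the average. ∎

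### A.5 Proof of Theorem 3.2(b) and (c)

Use the sign weights, condition on the layer labels, and write $R=R_D(\boldsymbol d)$. For (c), condition on $H_0$ as in Section A.3. For (b), use $\hat\rho_l=\rho_l$.

Let $P$ be the kernel $(x,x')\mapsto xx'$. The operators $P$ and $J$ are mutually orthogonal projections, and

$$
S=\Big(\sum_l\varepsilon_ld_l\lambda_{g_l}\Big)P+\Big(\sum_l\varepsilon_l(d_l-\hat d_l)\Big)J.
$$

The two coefficients have $D$-th moment norms at least $\lambda R$ and $o(R)$, respectively. Thus $\alpha\ge\lambda R$, and both $G$ and $G'$ have the form $P+o(1)J$.

Since $0\le V_l\le B_{g_l}$ entrywise, $\|V_l\|\le\|B_{g_l}\|=1$. Expanding the trace gives $\beta^D\le\mathbb E\operatorname{tr}V^D\le2R^D$. Therefore $\alpha^2/\beta\ge2^{-1/D}\lambda^2R$, and (3.1) holds for $D\ge D_0(\delta)$.

For (c), we have $G'(B_m-B_{m'})G=(\lambda_m-\lambda_{m'})P$. By Proposition 3.2, the sign embedding separates every pair of groups. Step 3 of Section A.3 then applies without change.

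For (b), use level $D-4$. By (2.1), this changes $R$ by a factor $1+o(1)$, so (3.1) still holds. Now $n=1$ and $G=P$, and $\hat G_{ij}$ is a polynomial of degree $D-4$ whose coefficients do not depend on $s$. Proposition 3.1 gives $\mathbb E[\hat G_{12}x_1x_2]=1$ and $\mathbb E\hat G_{12}^2\lesssim1$. A multiple of $\hat G_{12}$ proves the first bound.

For the second bound, take

$$
f_l=\binom{|H|}2^{-1}\sum_{i<j\in H}\hat G_{ij}\,\frac{\mathcal A_{ijl}-\rho_l}{\lambda\rho_l}.
$$

Given $\hat G$, $x$ and $s$, its mean is $s_l$ times the average of $\hat G_{ij}x_ix_j$. By Proposition 3.1, this average has mean one and variance $O(D^3/N)$. The conditional variance of $f_l$ has expectation $O(1/(N^2\rho_l))$. ∎

### A.6 Proof of Theorem 3.3

Let $\mu$ attain the minimum in (3.2), and write $\kappa=\kappa_D(\mathcal G)$. Expanding the trace shows that, for any law of the labels,

$$
\mathbb E\operatorname{tr}T^D=\sum_{l_1,\ldots,l_D}d_{l_1}\cdots d_{l_D}\big\{\mathbb E\operatorname{tr}(\Lambda_{g_{l_1}}\cdots\Lambda_{g_{l_D}})\big\}^2.\tag{A.6}
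$$

**Part (b).** Differentiating the objective from $\mu$ towards a point mass gives

$$
\mathbb E_{\boldsymbol g'\sim\mu}\operatorname{tr}T(\boldsymbol g,\boldsymbol g')^D\ge\kappa^D\qquad\text{for every }\boldsymbol g\in\mathcal G.
$$

Use $\hat\rho_l=\rho_l$ and the weights $w_l=\Lambda_{g'_l}$ with $\boldsymbol g'\sim\mu$, so that $q=K-1$ and $n=1$. Under the true labels $\boldsymbol g$, the operator $S$ equals $T(\boldsymbol g,\boldsymbol g')$ on mean-zero functions and vanishes on constants. Hence $\operatorname{tr}Q\ge\kappa^D$ and $\alpha^D\ge\kappa^D/K^2$.

Each $B_m$ is a symmetric Markov operator, so $\|V_l\|\le1$. The expansion of $\mathbb E\operatorname{tr}V^D$ is (A.6) with an extra factor $\operatorname{tr}(V_{l_1}\cdots V_{l_D})\le K$ in each term. Thus $\beta^D\le K\kappa^D$ and $\alpha^2/\beta\ge K^{-5/D}\kappa$, which gives (3.1).

The polynomial $f=X_{12}$ has degree $D$ and does not depend on $\boldsymbol g$. The target $\psi$ is the kernel of the projection onto mean-zero functions. By Proposition 3.1,

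$$
\mathbb E_{\boldsymbol g}[f\psi]=\operatorname{tr}Q,\qquad\mathbb E_{\boldsymbol g}f^2\lesssim\|Q\|^2\le(\operatorname{tr}Q)^2.
$$

Under the null model, distinct paths are orthogonal. By (A.6) and $D\gg\log N$,

$$
\mathbb E_0f^2\le N_1^{1-D}N^D\kappa^D\le\kappa^{2D}\le(\operatorname{tr}Q)^2.
$$

These bounds are uniform in $\boldsymbol g$, which proves (b).

**Part (a).** Draw $\boldsymbol g$ from $\mu$. Expand $f$ in the orthonormal product basis of the null model. Cauchy–Schwarz gives $(\mathbb E[f\psi])^2\le\Sigma\cdot\mathbb E_0f^2$, where

$$
\Sigma=\sum_{|I|\le D}\ \prod_{(ij,l)\in I}\frac{\rho_l}{1-\rho_l}\ \Big\{\mathbb E\Big[\psi\prod_{(ij,l)\in I}\big(B_{g_l}(z_i,z_j)-1\big)\Big]\Big\}^2.
$$

A set $I$ of size $k$ corresponds to $2^kk!$ sequences of ordered triples $(i,j,l)$. All terms are nonnegative, so we may include every sequence, allowing repetitions and $i=j$.

Write each square with an independent copy $(z',\boldsymbol g')$. Let $\phi(a)\in\mathbb R^{K-1}$ collect the values of the orthonormal basis at $a$. Put $y_i=\phi(z_i)\otimes\phi(z_i')$ and $\zeta=N^{-1/2}\sum_iy_i$. The $y_i$ are independent, bounded and centered, with identity covariance. We obtain

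$$
\Sigma\le\sum_{k\le D}\frac{\mathbb E[\langle y_1,y_2\rangle(\zeta^\top T\zeta)^k]}{(1-\rho_{\max})^k\,2^kk!}.
$$

By exchangeability, $\langle y_1,y_2\rangle$ may be replaced by its average over distinct pairs. That average is at most $(\|\zeta\|^2+C)/(N-1)$ in absolute value. The matrix $T$ is independent of $\zeta$, and $\mathbb E\|T\|^k\le\kappa^k$ for $k\le D$. Hence, for large $N$,

$$
(N-1)\Sigma\le\mathbb E\Big[(\|\zeta\|^2+C)\sum_{k\le D}\frac{\{(1-\delta/2)\|\zeta\|^2/2\}^k}{k!}\Big].
$$

Bernstein's inequality and a finite net of the unit sphere give $\mathbb P(\|\zeta\|>t)\le Ce^{-(1-\delta/4)t^2/2}$ for $t\le c\sqrt N$. On the event $\|\zeta\|\le c\sqrt N$, bound the sum by the full exponential series. This part of the expectation is $O(1)$.

The complementary event has probability at most $Ce^{-c'N}$, and the integrand never exceeds $(CN)^{D+2}$. Since $D\le N^{1/7}$, that part is $o(1)$. Thus $\Sigma\lesssim1/N$. Finally, $\min_{\boldsymbol g}\mathbb E_{\boldsymbol g}[f\psi]\le\mathbb E[f\psi]$, which proves (a). ∎
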